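# A short stability proof for the real-time proximal gradient method in linear MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the stability theorem of Van Parys, Verbandt, Swevers and Pipeleers for linear model predictive control (MPC) with one proximal gradient step per sample. The setting is theirs: a positive definite quadratic stage cost, convex constraints, the usual terminal conditions and any step size in $(0,2/L)$, where $L$ is the Lipschitz constant of the gradient. Testing the projection against one feasible point yields a dissipation inequality. This inequality gives the Lyapunov decrease, the Lyapunov lower bound and exponential stability on the set of feasible pairs of state and input trajectory. The remaining claim, an upper bound on the Lyapunov function, holds exactly under a weak controllability condition that the original proof uses implicitly. The condition is verified for standard terminal sets, and an example shows that it cannot be dropped.

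*Keywords:* suboptimal model predictive control, proximal gradient method, Lyapunov stability.

## 1. Introduction

Model predictive control (MPC) selects each input by optimizing a prediction over a finite horizon [1]. When computing time is scarce, the optimization is cut short and its result is carried over to the next sample. The stored input trajectory then becomes part of the closed-loop state, and a stability proof has to account for it.

The classical analysis shifts the previous trajectory by one sample and observes that the cost drops [2]. The cost was later used as a Lyapunov function for the state and the warm start together, with an additional requirement on the warm start near the origin [3, 4]. Feller and Ebenbauer [5] obtain stability for any number of iterations after replacing the constraints by relaxed barrier functions. Small-gain arguments handle hard input constraints, given sufficiently many iterations per sample [6].

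Van Parys, Verbandt, Swevers and Pipeleers [7, Theorem 2], extending [8], show that one step of the proximal gradient method (PGM) per sample suffices. They first prove that the step contracts towards the optimizer, using nonexpansiveness, co-coercivity and strong monotonicity. They convert this into a lower bound on the step length, and then into a decrease of the cost. Two further estimates bound the cost from below and above, and a Lyapunov theorem from [1] concludes. The decrease can also be deduced from the sharp rates of Taylor, Hendrickx and Glineur [9], whose proof combines five inequalities in each of two step-size regimes.

This paper shortens the argument in three ways:

- (i) The decrease comes from one projection inequality, without a contraction estimate or optimality conditions.
- (ii) The lower bound is read off from the decrease.
- (iii) Summing the decrease over one horizon gives exponential stability directly, without a bound on the optimal cost or a Lyapunov theorem.

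Several ingredients are known. The shift is that of [2], and comparing a step with a point between the iterate and the minimizer is a device used by Nesterov [10]. Decrease over a time window is a familiar stability criterion [11], and the square root of the cost is treated as a norm in [6].

Two points in the statement of [7] need care. First, its domain, written $\mathcal X\times\mathcal Q(\mathcal X)$, is treated in the proof there as the set of feasible pairs. The same reading is adopted here, and the Cartesian product is covered in Remark 3. Second, its upper bound is false under the stated assumptions alone. It is proven here under a necessary and sufficient condition.

Section 2 fixes the control problem. Section 3 estimates one PGM step and Section 4 writes down the closed loop. Section 5 contains the stability proof, Section 6 examines the condition for the upper bound, and Section 7 concludes.

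## 2. Problem description

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U,$$
with $\mathbb U\subset\mathbb R^m$ compact and convex. A state $x$ and an input trajectory $q=(q(0),\dots,q(N-1))$ determine predicted states $s(0)=x$ and $s(i+1)=As(i)+Bq(i)$. Write $\phi(N,x,q)=s(N)$. For a closed convex terminal set $\mathbb X_f$, the cost and the feasible set are
$$V_N(x,q)=\sum_{i=0}^{N-1}l(s(i),q(i))+V_f(s(N)),\qquad \mathcal Q(x)=\{q\in\mathbb U^N\mid s(N)\in\mathbb X_f\}.$$

**Assumption 1.** *The costs are $l(x,u)=\frac12x^TQx+\frac12u^TRu$ and $V_f(x)=\frac12x^TPx$, with $Q\succ0$, $R\succ0$ and $P\succeq0$. Each $x\in\mathbb X_f$ admits an input $\kappa_f(x)\in\mathbb U$ with*
$$Ax+B\kappa_f(x)\in\mathbb X_f,\tag{1a}$$
$$l(x,\kappa_f(x))+V_f(Ax+B\kappa_f(x))\le V_f(x).\tag{1b}$$

This includes the setting of [7], where $P\succ0$ and $\mathbb X_f$ is compact.

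Define
$$\mathcal X=\{x\mid\mathcal Q(x)\ne\emptyset\},\qquad \mathcal Z=\{(x,q)\mid q\in\mathcal Q(x)\}.$$
The set $\mathcal Z$ is closed. It is taken to be nonempty, since otherwise there is no closed loop to study. Let $h$ equal $V_N$ on $\mathcal Z$ and $+\infty$ elsewhere.

All norms are Euclidean. Let $2a$ be the smallest of the eigenvalues of $Q$ and $R$. The function $V_N$ is a quadratic form in $z=(x,q)$, so for some $b\ge a$,
$$l(x,u)\ge a\|(x,u)\|^2,\qquad a\|z\|^2\le V_N(z)\le b\|z\|^2.\tag{2}$$
In particular, the Hessian of $V_N(x,\cdot)$ is positive definite and independent of $x$. Its smallest and largest eigenvalues are denoted by $\mu$ and $L$. For $x\in\mathcal X$, the unique minimizer of $V_N(x,\cdot)$ over $\mathcal Q(x)$ is $q^*(x)$.

## 3. Proximal gradient method

Consider a differentiable function $f$ such that, for constants $0<\mu\le L$ and all $q,v$,
$$\frac\mu2\|v\|^2\le f(q+v)-f(q)-\nabla f(q)^Tv\le\frac L2\|v\|^2.\tag{3}$$
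The quadratic $V_N(x,\cdot)$ is such a function. On a closed convex set $\mathcal Q$, the PGM step is
$$q^+=\operatorname{proj}_{\mathcal Q}(q-\gamma\nabla f(q)).$$
The proof below uses only the elementary characterization of a projection,
$$(\operatorname{proj}_{\mathcal Q}(y)-y)^T(\operatorname{proj}_{\mathcal Q}(y)-p)\le0\qquad\forall p\in\mathcal Q.\tag{4}$$

**Theorem 1.** *Let $f$ satisfy (3) and let $q^*$ minimize $f$ over $\mathcal Q$. Let $\gamma\in(0,2/L)$ and $\sigma=1-\gamma L/2$. Then every $q\in\mathcal Q$ satisfies*
$$f(q^+)-f(q)\le-\frac{\sigma}{2\gamma}\|q^+-q\|^2-\frac{\sigma\gamma\mu^2}{8}\|q-q^*\|^2.$$

*Proof.* Put $d=q^+-q$, $\xi=\gamma\nabla f(q)$ and $w=\frac{\gamma\mu}{2}(q^*-q)$. Both $\sigma$ and $\gamma\mu/2$ lie in $(0,1)$, so $p=q+\sigma w$ lies between $q$ and $q^*$ and belongs to $\mathcal Q$. At this point (4) reads $(d+\xi)^T(d-\sigma w)\le0$, that is,
$$\xi^Td\le-\|d\|^2+\sigma d^Tw+\sigma\xi^Tw.\tag{5}$$
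Since $f(q^*)\le f(q)$, the lower bound in (3) gives $\nabla f(q)^T(q^*-q)\le-\frac\mu2\|q^*-q\|^2$, that is,
$$\xi^Tw\le-\|w\|^2.\tag{6}$$
Hence
$$\begin{aligned}
\gamma\,(f(q^+)-f(q))&\le \xi^Td+(1-\sigma)\|d\|^2\\
&\le-\sigma\left(\|d\|^2-d^Tw+\|w\|^2\right)\\
&\le-\frac\sigma2\left(\|d\|^2+\|w\|^2\right).
\end{aligned}$$
The first line is the upper bound in (3), the second uses (5) and (6), and the third is $\|d-w\|^2\ge0$. Dividing by $\gamma$ gives the claim. $\square$

*Remark 1.* Although not needed below, the same lines prove [7, Theorem 1] for a general objective $f+g$, with $g$ proper, closed and convex and $g(q)<\infty$. Add $\gamma(g(q^+)-g(q))$ to $\xi^Td$ and $\frac{\gamma^2\mu}{2}(g(q^*)-g(q))$ to $\xi^Tw$. Then (5) follows from $-(d+\xi)\in\gamma\,\partial g(q^+)$ and the convexity of $g$ between $q$ and $q^*$. Inequality (6) follows from $(f+g)(q^*)\le(f+g)(q)$.

## 4. Real-time proximal gradient method MPC

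The controller of [7] takes one PGM step, applies the first input and shifts the remaining ones. With $z_k=(x_k,q_k)$, the closed loop is
$$\begin{aligned}
q_k^+&=\operatorname{proj}_{\mathcal Q(x_k)}\big(q_k-\gamma\nabla_qV_N(x_k,q_k)\big),\\
x_{k+1}&=Ax_k+Bu_k,\qquad u_k=q_k^+(0),\\
q_{k+1}&=\big(q_k^+(1),\dots,q_k^+(N-1),\ \kappa_f(\phi(N,x_k,q_k^+))\big).
\end{aligned}\tag{7}$$
The correction made at sample $k$ is denoted by $d_k=q_k^+-q_k$.

## 5. Closed-loop stability of the real-time PGM

**Theorem 2.** *Let Assumption 1 hold and let $\gamma\in(0,2/L)$.*

*(i) System (7) maps $\mathcal X\times\mathbb R^{Nm}$ into $\mathcal Z$. In particular, $\mathcal Z$ is positive invariant.*

*(ii) There is a $c>0$ such that, on $\mathcal Z$,*
$$h(x_{k+1},q_{k+1})-h(x_k,q_k)\le-c\,\|(x_k,q_k-q^*(x_k))\|^2,\tag{8a}$$
$$h(x,q)\ge c\,\|(x,q-q^*(x))\|^2.\tag{8b}$$

*(iii) The point $(0,q^*(0))=(0,0)$ is exponentially stable on $\mathcal Z$: there are $C>0$ and $\rho\in(0,1)$ with $\|z_k\|\le C\rho^k\|z_0\|$ for all $z_0\in\mathcal Z$ and $k\ge0$.*

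*(iv) A function $\alpha\in\mathcal K_\infty$ with*
$$h(x,q)\le\alpha(\|(x,q-q^*(x))\|)\qquad\forall(x,q)\in\mathcal Z\tag{8c}$$
*exists if and only if, for some $\omega\in\mathcal K_\infty$,*
$$\min_{p\in\mathcal Q(x)}\|p\|\le\omega(\|x\|)\qquad\forall x\in\mathcal X.\tag{9}$$

Here $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. Inequalities (8a)–(8c) are the three Lyapunov inequalities of [7, Theorem 2].

*Proof.* (i) Let $x_k\in\mathcal X$. Then $q_k^+\in\mathcal Q(x_k)$, so its prediction ends at a state $s\in\mathbb X_f$. The shift deletes the first stage of this prediction and appends the stage $(s,\kappa_f(s))$. By (1a), $z_{k+1}\in\mathcal Z$, and by (1b),
$$h(z_{k+1})\le V_N(x_k,q_k^+)-l(x_k,u_k).\tag{10}$$

(ii) For $z_k\in\mathcal Z$, insert Theorem 1 and (2) into (10). With $c=\min\{a,\ \sigma/(2\gamma),\ \sigma\gamma\mu^2/8\}$, this gives the dissipation inequality
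$$h(z_k)-h(z_{k+1})\ge c\left(\|x_k\|^2+\|u_k\|^2+\|d_k\|^2+\|q_k-q^*(x_k)\|^2\right).\tag{11}$$
It contains (8a). It also contains (8b), because $h(z_{k+1})\ge0$.

(iii) The entry $q_k(i)$ reaches the plant $i$ samples later, after $i+1$ corrections:
$$q_k(i)=u_{k+i}-\sum_{j=0}^{i}d_{k+j}(i-j),\qquad 0\le i<N.$$
Each right-hand side has at most $N+1$ terms, and no term occurs for two values of $i$. Therefore
$$h(z_k)\le b\|z_k\|^2\le b(N+1)\sum_{j=k}^{k+N-1}\|(x_j,u_j,d_j)\|^2\le K\big(h(z_k)-h(z_{k+N})\big),$$
where $K=b(N+1)/c>1$. The three steps use (2), the Cauchy–Schwarz inequality and (11), respectively. Thus $h(z_{k+N})\le(1-1/K)\,h(z_k)$. As $h(z_k)$ never increases,
$$a\|z_k\|^2\le h(z_k)\le(1-1/K)^{\lfloor k/N\rfloor}\,b\|z_0\|^2.$$
This is the claimed estimate. The closed set $\mathcal Z$ contains the limit $0$, so $q^*(0)=0$.

(iv) Assume (9) and let $p$ attain the minimum there. By (2), $\sqrt{V_N}$ is a norm. The triangle inequality and $V_N(x,q^*(x))\le V_N(x,p)$ give, on $\mathcal Z$,
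$$\begin{aligned}
\sqrt{h(x,q)}&\le\sqrt{V_N(x,p)}+\sqrt{V_N(0,q-q^*(x))}\\
&\le\sqrt b\,\big(\|x\|+\omega(\|x\|)+\|q-q^*(x)\|\big).
\end{aligned}$$
So (8c) holds with $\alpha(r)=b(2r+\omega(r))^2$. Conversely, (8c) at $q=q^*(x)$ gives $a\|q^*(x)\|^2\le\alpha(\|x\|)$, which implies (9) with $\omega=\sqrt{\alpha/a}$. $\square$

*Remark 2.* By (2), condition (9) is equivalent to a $\mathcal K_\infty$ bound on the optimal cost $V_N(x,q^*(x))$ in terms of $\|x\|$. This is the weak controllability property of [1]. The proof of (8c) in [7] relies on the same bound in its last step, where it refers to [1].

*Remark 3.* Suppose the initial guess is infeasible, as is possible on the Cartesian product $\mathcal X\times\mathcal Q(\mathcal X)$. Then $h(z_0)=+\infty$, so (8a) and (8b) are trivial and no upper bound is possible. By (i), $z_1\in\mathcal Z$, so invariance and convergence persist.

Under (9), stability persists too. The vector $y=q_0-\gamma\nabla_qV_N(z_0)$ is linear in $z_0$, and $\|q_0^+-y\|\le\|p-y\|$ for all $p\in\mathcal Q(x_0)$. Hence $\|q_0^+\|\le2\|y\|+\omega(\|x_0\|)$. By (10) and (2), $z_1\to0$ as $z_0\to0$. The origin is then asymptotically stable on all of $\mathcal X\times\mathbb R^{Nm}$.

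## 6. Examples

### 6.1. Standard terminal sets

Since $\mathbb U$ is bounded, (9) holds with a linear $\omega$ as soon as all sufficiently small $x\in\mathcal X$ admit a feasible trajectory of norm $O(\|x\|)$. The function $\alpha$ in (8c) is then quadratic. Recall from Theorem 2(iii) that $0\in\mathcal Q(0)$, so $0\in\mathbb U$.

*The origin is interior to $\mathbb X_f$.* For small $x$ one has $A^Nx\in\mathbb X_f$, so $p=0$ is feasible. This includes the choice $\mathbb X_f=\mathbb R^n$ made for stable plants in [7].

*Both $\mathbb U$ and $\mathbb X_f$ are polyhedra.* Then $\mathcal Q(x)=\{p\mid Mp\le v_0-Ex\}$ with $v_0\ge0$. Hoffman's bound [12] provides a constant $c_M$, depending only on $M$, such that every nonempty set $\{p\mid Mp\le v\}$ contains a point of norm at most $c_M\|\max(-v,0)\|$. The maximum is taken entrywise. For $x\in\mathcal X$, this gives a feasible $p$ with $\|p\|\le c_M\|Ex\|$. This includes the input box and terminal subspace used for unstable plants in [7].

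### 6.2. A terminal set for which the upper bound fails

Take $n=3$, $m=N=1$ and
$$A=\tfrac12I,\quad B=(0,0,1)^T,\quad Q=I,\quad R=1,\quad P=2I,\quad\mathbb U=[-1,1],\quad\kappa_f=0.$$
With $e=(1,0)^T$, let
$$\mathbb X_f=\{(y,t)\in\mathbb R^2\times\mathbb R\mid\|y-te\|\le t\le1\}.$$
The construction adapts the classical example of a convex function that is discontinuous at a boundary point of its domain [13, Section 10].

The set $\mathbb X_f$ is compact and convex and contains $0$, so (1a) holds. Condition (1b) reads $\frac12\|x\|^2+\frac14\|x\|^2\le\|x\|^2$. All assumptions stated in [7] are therefore met.

Let $y\ne0$ lie on the circle $\|y-e\|=1$, so that $\|y\|^2=2y_1>0$, and put $x=(2y,0)$. The input $u$ leads to the state $(y,u)$. This state belongs to $\mathbb X_f$ exactly when $0\le u\le1$ and $\|y\|^2\le2uy_1$, which forces $u=1$. Thus $\mathcal Q(x)=\{1\}$ and $h(x,q^*(x))\ge\frac12$. The circle passes through the origin, so $x$ can be arbitrarily small, and (8c) fails for every $\alpha\in\mathcal K_\infty$.

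The infeasible initial pair $(x,0)\in\mathcal X\times\mathcal Q(\mathcal X)$ is also arbitrarily small, yet its next plant state is $(y,1)$. So (9) cannot be dropped from the stability claim of Remark 3 either.

## 7. Conclusion

Under Assumption 1 and for $\gamma\in(0,2/L)$, the stability of the real-time PGM reduces to the dissipation inequality (11), which needs only the shift argument and one projection inequality. Over one sample, it gives the Lyapunov decrease and the lower bound. Over one horizon, it gives exponential stability on the feasible set. The upper bound is a triangle inequality, and it is valid precisely when small states admit small feasible input trajectories.
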